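# Bayesian imaging with Plug & Play priors at any image size: when Langevin meets Imry and Ma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Plug & Play unadjusted Langevin algorithm (PnP-ULA) of Laumont et al. computes posterior means and uncertainty maps by averaging along one Markov chain driven by a denoiser. For multimodal priors, its known accuracy guarantees deteriorate exponentially with the number of pixels. This paper removes that dependence for deblurring and random inpainting, for arbitrary stationary image priors.

The denoiser is the slightly shrunk average of a patch denoiser trained by least squares, and need not be a gradient. From an arbitrary initial image, a single chain recovers the true local posterior marginals to any prescribed per-pixel accuracy. The number of iterations, the step-size and the admissible training error are independent of the image size. We require only that the blur erase no component of the image and that the Bayes risk be continuous at the given noise level. The second condition fails at no more than countably many levels. By an argument specific to dimension two, it never fails for a Markov random field with finitely many grey levels, at any temperature.

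Finally, we give a prior for which the exact oracle denoiser needs exponential time, while the best denoiser with any large finite receptive field converges to a wrong answer.

## 1 Introduction

### 1.1 Bayesian inference for large images

Plug & Play methods [2] solve an imaging inverse problem by combining a known likelihood with a denoiser that stands in for the prior. Laumont, De Bortoli, Almansa, Delon, Durmus and Pereyra [1] gave this practice a Bayesian basis. They regard the unknown law of clean images as an oracle prior. Tweedie's identity lets a denoiser replace the score of that prior in a Langevin scheme, which yields PnP-ULA.

The outputs of interest are local: the posterior mean of each pixel, and the uncertainty of pixels and small structures. In [1] they are computed from one long trajectory. The experiments there also show metastability and periodic artefacts, and the frequentist accuracy of the results is left open. This raises a basic question. Does the trajectory deliver the oracle's answer at a cost that remains bounded as the image grows, even though the prior is far from log-concave?

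### 1.2 Bayesian computation with Plug & Play priors

Let $d$ be the number of pixels. The ergodicity and bias bounds of [1] need no convexity, but they involve a compact set of diameter of order $\sqrt d$. The explicit rate obtained for the projected variant is exponentially small in $d$. An excess training loss $\eta$ enters the bias through $\eta^{1/(2d+2)}$. Renaud et al. [3] later refined the analysis of a mismatched denoiser.

Polynomial bounds are known for the relative Fisher information [4, 5], which does not see the weights of separated modes. They are also known under structural assumptions: log-concave priors [6], well-conditioned operators or priors of small susceptibility [7], and sparse priors with random sensing [8]. For general priors, posterior sampling is intractable under cryptographic assumptions [9]. Moreover, adversarial score errors that are small in $L^2$ can defeat Langevin dynamics [10].

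We use a different kind of structure. Image statistics are translation invariant, the operators are local, and pixels lie on a plane.

### 1.3 Related ideas in statistical mechanics and information theory

Lattice dynamics dissipate free energy per site at every temperature. This is the method of Holley [11] and Holley and Stroock [12], and Proposition 3.1 below is a discretised version that we use as a tool. Small relative entropy per pixel does not imply correct marginals, because it allows conditioning on any event of probability $e^{-o(d)}$.

Donoho [13], Weissman and Ordentlich [14], and Song, Özgür and Weissman [15] showed that a good lossy compressor of noisy data has the same empirical patch statistics as a posterior sample. Our identification step follows their idea. That property is also insufficient here: a deterministic compressor has it, reports no uncertainty, and incurs twice the Bayes risk.

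El Alaoui and Montanari [16] showed that exact inference on large neighbourhoods is nearly optimal for certain graphical models on amenable graphs, for generic amounts of side information. Like them, we perturb the observation, but our object is a given Markov chain started far from equilibrium. Our use of entropy to rule out a frozen chain is related to the independence of maximal-entropy joinings in ergodic theory [17].

Imry and Ma [18] and Aizenman and Wehr [19] showed that random fields round first-order transitions in dimension two. We adapt their comparison of surface and fluctuation terms to the Bayes risk. A jump of that risk is the analogue of the random-pinning glass transition [20]. Patch-averaged energies go back to Zoran and Weiss [21].

### 1.4 Contributions summary

1. **Convergence at any image size (Theorem 3.4).** One PnP-ULA trajectory recovers the local marginals of the regularised oracle posterior in a number of iterations independent of $d$. The prior need not be log-concave, Markov, mixing or ergodic. For inpainting, the parameters are uniform over all Markov random fields with a given range and number of grey levels.
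2. **No first-order transition in the plane (Theorem 2.1).** For every prior obeying an area law, the Bayes risk is continuous at every noise level.
3. **Bayes optimality and coverage (Corollary 3.5).** After a single small dithering of the data, the guarantee holds for the unsmoothed oracle at every noise level, including zero.
4. **Better denoisers can fail (Proposition 4.1).** Neither the oracle denoiser nor the best local denoiser can replace the patch average, even at zero step-size.

Section 2 sets out the model and the algorithm. Section 3 contains the convergence analysis, Section 4 the counterexample, and Section 5 the limitations. Proofs are in the appendices.

## 2 Bayesian inference with stationary priors: models and algorithm

### 2.1 Bayesian modelling and analysis

The clean image $X^\circ$ is a random field on $\mathbb Z^2$ with law $\mu$.

**H1.** The law $\mu$ is a translation-invariant probability measure on $[0,1]^{\mathbb Z^2}$.

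Fix $\varepsilon,\sigma>0$ and $p\in(0,1]$. Fix a finitely supported kernel $a$ with $a_0\ne0$ and $\sum_j|a_j|\le1$. As in [1], the reference is the oracle smoothed at level $\varepsilon$:

$$
X=X^\circ+\sqrt\varepsilon\,\xi,\qquad S=a*X,\qquad
Y_i=\begin{cases}S_i+\sigma w_i,& i\in O,\\ *,& i\notin O.\end{cases}\tag{2.1}
$$

Here $\xi$ and $w$ are standard Gaussian white noises, and $O$ contains each site independently with probability $p$. The objects $X^\circ,\xi,w,O$ are independent. Deblurring is the case $p=1$. Inpainting is the case where $a$ is the unit impulse $\delta_0$. Data generated from $X^\circ$ itself are treated in Section 3.3.

The image to be restored is $X_\Lambda$, where $\Lambda=\Lambda_n=\{1,\dots,n\}^2$ and $d=n^2$. Let $\mathcal I_n$ be the set of sites $i$ for which $S_i$ depends only on $X_\Lambda$. The available data are $Y_{[n]}=(Y_i)_{i\in\mathcal I_n}$. The likelihood is $\ell(y|x)\propto\exp(-\|Ax-y\|^2/2\sigma^2)$, where $A$ is the blur followed by the mask, so $\|A\|\le1$. We write $\pi_Y$ for the law of $X_\Lambda$ given $Y_{[n]}$.

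The spectral measure of $\mu$ is the measure on the torus with Fourier coefficients $\mathbb E[X^\circ_0X^\circ_i]$.

**H2.** The spectral measure of $\mu$ gives no mass to the zeros of $\hat a$.

This is automatic when $\hat a$ has no zero, in particular for inpainting. It also holds for every blur with $\sum_ja_j\ne0$, such as the box blur of [1], if the centred field has a spectral density.

Let $Y^t$ denote the data (2.1) with $\sigma^{-2}=t$. The per-site Bayes risk of the measured quantities is

$$
\mathsf M(t)=\mathbb E\big[\mathbf 1_{\{0\in O\}}\operatorname{Var}(S_0\mid Y^t)\big].
$$

**H3.** The function $\mathsf M$ is continuous at $t=\sigma^{-2}$.

Since $\mathsf M$ is nonincreasing, H3 excludes at most countably many noise levels. It excludes none under the following area law, in which $I$ denotes mutual information.

**H4($\mathtt c$).** For every $m\ge1$, $I(X^\circ_{\Lambda_m};X^\circ_{\Lambda_m^{c}})\le\mathtt c\,m$.

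A Markov random field with $q$ grey levels and range $R$ satisfies H4 with $\mathtt c=4R(R+1)\log q$, because the information is at most the entropy of the boundary layer. Interactions of any strength, hard constraints and coexisting phases are all allowed.

**Theorem 2.1.** Assume H1 and H4($\mathtt c$). Then $\mathsf M$ is continuous on $(0,\infty)$.

*Proof.* See Appendix C.1. ∎

An *observable* is a bounded continuous function $\varphi$ of finitely many coordinates of a field. Its translate by $i$ is $\varphi_i$. Consider extra measurements

$$
V_i^\tau=\tau\varphi_i(X)+\mathbf B_i(\tau),
$$

where the $\mathbf B_i$ are independent Brownian motions, and set $\mathsf M_\varphi(\tau)=\mathbb E\operatorname{Var}(\varphi(X)\mid Y,V^\tau)$. If the posterior were a mixture of phases, arbitrarily weak measurements at all sites could select one of them. The next result excludes this.

**Proposition 2.2.** Assume H1, H2 and H3. For every observable $\varphi$, $\lim_{\tau\downarrow0}\mathsf M_\varphi(\tau)=\mathsf M_\varphi(0)$.

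*Proof.* See Appendix C.2. ∎

### 2.2 Bayesian computation with patch denoisers

Let $r$ be an integer exceeding the diameter of the support of $a$. A patch denoiser is a map $f:\mathbb R^{\Lambda_r}\to[0,1]^{\Lambda_r}$. The optimal one is $f^\star(u)=\mathbb E[X^\circ_{\Lambda_r}\mid X_{\Lambda_r}=u]$. The excess mean squared error (MSE) of $f$ is

$$
\operatorname{exc}(f)=\mathbb E\|f(X_{\Lambda_r})-f^\star(X_{\Lambda_r})\|^2 .
$$

Let $R_B$ be the restriction to an $r\times r$ square $B$. For a small shrinkage parameter $\beta\in(0,1)$, define

$$
D(x)=\frac{1-\beta}{r^2}\sum_{B\subset\Lambda}R_B^\top f(R_Bx).\tag{2.2}
$$

Away from the border this is a convolutional denoiser. We do not require it to be a gradient or to be nonexpansive.

**Algorithm 1 (PnP-ULA [1]).** Given data $y$, a step-size $\delta$ and an initial image $U_0$, iterate

$$
U_{k+1}=U_k+\frac{\delta}{\sigma^2}A^\top(y-AU_k)+\frac\delta\varepsilon\big(D(U_k)-U_k\big)+\sqrt{2\delta}\,Z_{k+1}.\tag{2.3}
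$$

The $Z_k$ are independent standard Gaussian vectors, independent of the image, the data and $U_0$.

This is the recursion of [1] with $\alpha=1$. Its tail penalty is omitted, since a bounded denoiser already makes the chain stable.

## 3 Theoretical analysis

### 3.1 Notation

We write $\mathcal L$ for a law, $\mathrm{KL}$ for relative entropy, and $\mathrm{FI}(\nu|\pi)=\int\|\nabla\log(\mathrm d\nu/\mathrm d\pi)\|^2\mathrm d\nu$. In any dimension, $\gamma=\mathcal N(0,\varepsilon\,\mathrm{Id})$. For a random vector $U$ and a $\sigma$-field $\mathcal G$, put

$$
K(U)=\mathrm{KL}(\mathcal L(U)\,|\,\gamma),\qquad
K(U|\mathcal G)=\mathbb E\,\mathrm{KL}(\mathcal L(U|\mathcal G)\,|\,\gamma)=K(U)+I(U;\mathcal G).
$$

For a stationary field $U$, let $\mathsf k(U)=\sup_m m^{-2}K(U_{\Lambda_m})$. This supremum is also the limit (Lemma B.1). By convexity, $\mathsf k(X)\le1/(2\varepsilon)$.

Sums over $i$ run over the sites at which the summand is defined from the image in $\Lambda$ and the data $Y_{[n]}$.

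### 3.2 Convergence of PnP-ULA

An *energy of range $r$* is a smooth function $\Psi:\mathbb R^\Lambda\to\mathbb R$ such that:

- $\nabla\Psi$ is Lipschitz and takes values in $[0,1]^\Lambda$;
- $\partial_i\partial_j\Psi=0$ whenever $|i-j|_\infty>r$;
- $\gamma(e^{\Psi/\varepsilon})\le1$.

It defines a model posterior and an excess log-loss per pixel:

$$
\hat\pi_y(\mathrm dx)\propto\ell(y|x)\,e^{(1-\beta)\Psi(x)/\varepsilon}\gamma(\mathrm dx),\qquad
\kappa(\Psi)=\frac1d\Big\{K(X_\Lambda)-\frac{\mathbb E\Psi(X_\Lambda)}\varepsilon\Big\}\ge0 .
$$

We begin with the dissipation of free energy.

**Proposition 3.1.** Let $\Psi$ be an energy of range $r$. Let $D:\mathbb R^\Lambda\to[0,1]^\Lambda$ be $L$-Lipschitz and satisfy

$$
\|D(x)-(1-\beta)\nabla\Psi(x)\|^2\le\eta\,(d+\|x\|^2)\quad\text{for all }x.\tag{3.1}
$$

There is $C=C(\varepsilon,\sigma,r,L)$ with the following property. Fix $y$, $U_0=x$ and $\delta\le1/C$, and put $\mathcal Q=d+\|x\|^2+\|y\|^2$. Then $\sup_k\mathbb E\|U_k\|^2\le C\mathcal Q$. Moreover, for $k\delta\ge4$ and every integer $m\ge1$,

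$$
\mathrm{KL}(\mathcal L(U_k)\,|\,\hat\pi_y)\le C\mathcal Q\Big\{\frac1m+e^{m^2/\varepsilon}\Big(\delta+\eta+\frac1{k\delta}\Big)\Big\}.
$$

*Proof.* See Appendix D.1. ∎

Patch averaging supplies a suitable energy for every prior.

**Proposition 3.2.** Assume H1 and let $n\ge r$. There is an energy $\Psi$ of range $r$ with

$$
\kappa(\Psi)\le\mathsf k(X)-r^{-2}K(X_{\Lambda_r})+r/(\varepsilon n).
$$

For all $\eta,L>0$ there is $\rho=\rho(\eta,L,\varepsilon,r)>0$ such that, if $f$ is $L$-Lipschitz and $\operatorname{exc}(f)\le\rho$, then the denoiser (2.2) is $L$-Lipschitz and satisfies (3.1) for this $\Psi$.

*Proof.* See Appendix D.2. ∎

The central step passes from free energy to conditional marginals. Among all configurations that explain the data equally well, shrinkage favours those closest in relative entropy to white noise. This removes periodic patterns invisible to the blur. It also prevents the sampler from freezing in a thin subset of the posterior.

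**Proposition 3.3.** Assume H1, H2 and H3. For every observable $\varphi$ and $\zeta>0$ there is $\beta_0\in(0,1)$ with the following property. Let $0<\beta\le\beta_0$ and $n\ge1/\beta_0$. Let $\Psi$ be an energy of any range, $U$ a random image, and $\mathcal G\supset\sigma(Y_{[n]})$ a $\sigma$-field. If

$$
\kappa(\Psi)+\frac1d\,\mathbb E\,\mathrm{KL}(\mathcal L(U|\mathcal G)\,|\,\hat\pi_Y)\le\beta^2,\tag{3.2}
$$

then

$$
\frac1d\sum_i\mathbb E\big|\mathbb E[\varphi_i(U)|\mathcal G]-\pi_Y(\varphi_i)\big|^2\le\zeta .
$$

If $\hat a$ has no zero, one $\beta_0$ serves all priors satisfying H1 and H4($\mathtt c$).

*Proof.* See Appendix D.3. ∎

These results combine into the main theorem.

**Theorem 3.4.** Assume H1, H2 and H3. Let $\Phi$ be a finite family of observables and let $\zeta>0$. There exist $\beta,r,n_0$, and for all $L,\mathtt b>0$ a number $\rho>0$, with the following property. Run (2.3) on $Y_{[n]}$ with the denoiser (2.2), where $f$ is $L$-Lipschitz and

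$$
n\ge n_0,\qquad \operatorname{exc}(f)\le\rho,\qquad \delta\le\rho,\qquad k\delta\ge1/\rho,\qquad \mathbb E\|U_0\|^2\le\mathtt b\,d .
$$

Then, for every $\varphi\in\Phi$,

$$
\frac1d\sum_i\mathbb E\big|\mathbb E[\varphi_i(U_k)\mid Y_{[n]},U_0]-\pi_Y(\varphi_i)\big|^2\le\zeta,\tag{3.3}
$$

$$
\frac1d\sum_i\mathbb E\Big|\frac1k\sum_{j=1}^k\varphi_i(U_j)-\pi_Y(\varphi_i)\Big|^2\le\zeta.\tag{3.4}
$$

If $\hat a$ has no zero, the same $\beta,r,n_0,\rho$ serve all priors satisfying H1 and H4($\mathtt c$).

*Proof.* See Appendix D.4. ∎

No parameter depends on $n$, so the total cost is linear in the number of pixels. The initial image may depend on the data adversarially. The hypotheses on $f$ can always be met, since $f^\star$ is $(r^2/\varepsilon)$-Lipschitz.

### 3.3 Guarantees for the unsmoothed oracle

Suppose now that the data are $Y_i^\circ=(a*X^\circ)_i+\sigma_0w^\circ_i$ for $i\in O$, with $\sigma_0\ge0$. For $\sigma>\sigma_0$, draw white noises $\xi,w'$ once and set

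$$
Y_i=Y_i^\circ+\sqrt\varepsilon\,(a*\xi)_i+(\sigma^2-\sigma_0^2)^{1/2}w_i',\qquad i\in O.\tag{3.5}
$$

These data follow (2.1). Run the chain on them, from any initial image in $[0,1]^\Lambda$ computed from the data. Let $\nu_i$ be the empirical law of pixel $i$ in $U_1,\dots,U_k$, clipped to $[0,1]$.

**Corollary 3.5.** Assume H1 and H2, and let $\sigma_0\ge0$ and $\zeta>0$. There exist $\varepsilon,\sigma,\beta,r,n_0$, and for every $L$ a number $\rho>0$, such that under the conditions on $n,f,\delta,k$ in Theorem 3.4,

$$
\frac1d\sum_{i\in\Lambda}\mathbb E\,\mathbf W_1\big(\nu_i,\ \mathcal L(X_i^\circ\mid Y^\circ_{[n]})\big)\le\zeta .
$$

In particular:

(a) The means of the $\nu_i$ have per-pixel MSE at most the Bayes risk plus $\zeta$.

(b) Take intervals of $\nu_i$-probability at least $1-\alpha$ and widen them by $\sqrt\zeta$ on each side. Over repeated draws of image and data, they contain the true pixel values with average probability at least $1-\alpha-\sqrt\zeta$.

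*Proof.* See Appendix D.5. ∎

## 4 A case study: better denoisers can fail

One might expect Theorem 3.4 to remain true for denoisers with a smaller MSE than (2.2). We show that it fails for the two most natural ones.

Consider inpainting with $p\le1/2$. With probability $1/2$ let $X^\circ=0$. Otherwise let its pixels be independent and uniform on $\{0,1\}$. This prior satisfies H1, H2 and H4($\log 2$), so Theorem 3.4 applies at every noise level.

For $r\le\infty$, let $N_i$ be the set of pixels of $\Lambda$ within $\ell^\infty$ distance $r$ of $i$, and set

$$
D^{(r)}_i(x)=\mathbb E[X_i^\circ\mid X_{N_i}=x_{N_i}].
$$

For finite $r$, this minimises the MSE among all denoisers with receptive radius $r$, a class that contains (2.2). For $r=\infty$ it is the oracle denoiser of [1].

To exclude discretisation effects, consider the diffusion underlying (2.3):

$$
\mathrm dU=\Big\{\frac{A^\top(y-AU)}{\sigma^2}+\frac{(1-\beta)D^{(r)}(U)-U}\varepsilon\Big\}\mathrm dt+\sqrt2\,\mathrm d\mathbf B,\qquad U(0)=x^0+\sqrt\varepsilon\,\xi'.
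$$

Here $x^0\in[0,1]^\Lambda$, and $\xi'$ is an independent white noise. Let

$$
\mathcal H(t)=\frac1d\sum_i\mathbb P\big(U_i(t)>3/4\mid X^\circ=0\big)
$$

be the expected fraction of bright pixels when the true image is black. The data identify the black image with probability tending to one as $n\to\infty$. For an exact posterior sample, this fraction therefore tends to $\mathbb P(\sqrt\varepsilon\,\xi_0>3/4)$, which is below $10^{-100}$ for the values of $\varepsilon$ considered next.

**Proposition 4.1.** Let $\varepsilon\le1/1200$. There exist $\beta_1>0$ and $r_1$ such that the following hold for all $\beta\in[0,\beta_1]$.

(a) For each finite $r\ge r_1$ there is $T_r$ such that $\mathcal H(t)\ge1/10$ for all large $n$, all $t\ge T_r$ and every $x^0$, including the true image.

(b) For $r=\infty$ and $x^0=(1,\dots,1)$, we have $\mathcal H(t)\ge1/10$ for all large $n$ and all $t\le e^{d/300}$.

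*Proof.* See Appendix E. ∎

The value $\varepsilon=(5/255)^2$ used in [1] lies in this range. Unlike the examples of [10], no error has been planted: both denoisers are exact minimisers of the population training loss.

## 5 Conclusion

For deblurring and random inpainting, multimodality of a stationary prior does not force the cost per pixel of PnP-ULA to grow with the image. The data select the phase, and a local chain finds it in bounded time. How the denoiser is assembled matters in a way that its MSE does not reveal.

The results have three limitations. They control local marginals on average over pixels and data, and give no total variation bound for the whole image. The threshold $\beta_0$ comes from compactness, so the iteration count is not explicit, and Proposition 3.1 indicates that the proof gives a very large one. Finally, we do not know whether Theorem 3.4 holds with $\beta=0$. Quantitative versions for specific classes of priors would be a natural next step.

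## A Organization of the appendices

Appendix B collects standard facts and three lemmas. Appendices C, D and E prove the results of Sections 2, 3 and 4. Constants $C$ never depend on $n$. By scaling, we assume that the observables $\varphi$ satisfy $|\varphi|\le1$.

## B Technical results

We use the following standard facts.

**(F1)** Relative entropy is jointly convex and weakly lower semicontinuous. It is superadditive over disjoint sets of coordinates when the reference measure is a product. It satisfies $\nu(F)\le\mathrm{KL}(\nu|\pi)+\log\pi(e^F)$.

**(F2)** [22] Let $S$ be a square-integrable random vector, and $w$ a standard Gaussian vector independent of $(S,\mathcal G)$. Then

$$
I(S;\sqrt tS+w\mid\mathcal G)=\frac12\int_0^t\mathbb E\big\|S-\mathbb E[S\mid\mathcal G,\sqrt sS+w]\big\|^2\mathrm ds,
$$

and the integrand is nonincreasing.

**(F3)** [23, Chapter 5] If $\pi$ is $v^{-1}$-strongly log-concave, then $\mathrm{KL}(\cdot|\pi)\le\frac v2\mathrm{FI}(\cdot|\pi)$ and $\log\pi(e^{F-\pi(F)})\le\frac v2\operatorname{Lip}(F)^2$. Logarithmic Sobolev inequalities tensorise. Reweighting by $e^F$ multiplies their constant by at most $e^{\sup F-\inf F}$.

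**(F4)** Take a stationary square-integrable field together with jointly stationary data. The expected conditional variance at a site given the data in $\Lambda_n$ is at least that given all the data. Its average over sites converges to the latter as $n\to\infty$. Indeed, away from the border it is at most the variance given a window of radius $R$, and martingale convergence applies as $R\to\infty$.

Fields on boxes $\Lambda_{n_j}$, with $n_j\to\infty$, *converge locally* if their finite-dimensional laws converge after a shift by a uniformly chosen site. The limit is stationary. The symbol $*$ is treated as an isolated point.

**Lemma B.1.** If $(U^j,Z^j)$ converges locally to $(U,Z)$, then for every $m$ and every finite collection $Z_F$ of coordinates of $Z$,

$$
\liminf_j n_j^{-2}K(U^j|Z^j)\ge m^{-2}K(U_{\Lambda_m}|Z_F).
$$

*Proof.* The $m\times m$ squares split into $m^2$ families of disjoint squares. Superadditivity, followed by dropping part of the conditioning, gives

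$$
K(U^j|Z^j)\ge m^{-2}\sum_iK(U^j_{\Lambda_m+i}|Z^j_{F+i}).
$$

The functional $K(U|Z)=\mathrm{KL}(\mathcal L(U,Z)\,|\,\gamma\otimes\mathcal L(Z))$ is convex and lower semicontinuous in the joint law. Average over $i$ and pass to the limit. ∎

Applied to the restrictions of a fixed field, the lemma shows that $\mathsf k(U)$ is a limit. It also shows that $\mathsf k(X|Y)=\lim_m m^{-2}K(X_{\Lambda_m}|Y_{[m]})$ exists, and this limit is finite by (F2). Being a supremum of lower semicontinuous functionals, $\mathsf k$ is lower semicontinuous.

**Lemma B.2.** Assume H1 and H2. Then $X$ is a measurable function of $S$. If $U$ is a stationary square-integrable field with $\mathcal L(a*U)=\mathcal L(S)$ and $\mathsf k(U)\le\mathsf k(X)$, then $\mathcal L(U)=\mathcal L(X)$.

*Proof.* Let $g_m$ be the finitely supported kernel with $\hat g_m=(1-|\hat a|^2)^m$. These functions decrease to the indicator of $\{\hat a=0\}$, which is Lebesgue-null. In particular $g_m(0)\to0$. Also $\delta_0-g_m=b_m*a$ for a finitely supported $b_m$.

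By H2, $g_m*X\to0$ in $L^2$ at each site. Hence $X=\lim b_m*S$, which proves the first claim.

Similarly, $g_m*U$ converges to a field $U'$. The field $U''=U-U'=\lim b_m*a*U$ has the law of $X$, and $U'_0$ and $U''_0$ are orthogonal in $L^2$. It remains to show that $U'=0$.

Fix $\lambda\in(0,1)$ and put $h=\delta_0-(1-\lambda)g_m$. Let $T$ be convolution by $h$, compressed to $\Lambda_n$. Then $\lambda\,\mathrm{Id}\preceq T\preceq\mathrm{Id}$, so

$$
-\log\det T\le\operatorname{tr}(\mathrm{Id}-T)/\lambda\le n^2g_m(0)/\lambda .
$$

A change of variables gives

$$
K(TU_\Lambda)=K(U_\Lambda)-\log\det T+\frac{\mathbb E\|TU_\Lambda\|^2-\mathbb E\|U_\Lambda\|^2}{2\varepsilon}.
$$

Away from the border, $TU_\Lambda$ coincides with $h*U$. Lemma B.1 therefore yields

$$
\mathsf k(h*U)\le\mathsf k(U)+\frac{g_m(0)}\lambda+\frac{\mathbb E(h*U)_0^2-\mathbb EU_0^2}{2\varepsilon}.
$$

Let $m\to\infty$, so that $h*U\to U''+\lambda U'$, and then let $\lambda\to0$. Lower semicontinuity gives $\mathsf k(X)\le\mathsf k(U)-\mathbb E(U_0')^2/(2\varepsilon)$. Hence $U'=0$. ∎

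For the next lemma, put

$$
H=\mathrm{Id}/\varepsilon+A^\top A/\sigma^2,\qquad c=H^{-1}A^\top y/\sigma^2,\qquad L_0=1/\varepsilon+1/\sigma^2 .
$$

Let $\gamma_y=\mathcal N(c,H^{-1})$ and $G=(1-\beta)\nabla\Psi$. Then $\mathrm{Id}/\varepsilon\preceq H\preceq L_0\mathrm{Id}$ and $\nabla\log(\mathrm d\hat\pi_y/\mathrm d\gamma_y)=G/\varepsilon$.

**Lemma B.3.** Let $\Psi$ be an energy of range $r$. There is $C=C(\varepsilon,\sigma,r)$ such that, for all $y$, all $m\ge1$ and every $\nu$ with a smooth positive density,

$$
\mathrm{KL}(\nu|\hat\pi_y)\le Ce^{m^2/\varepsilon}\,\mathrm{FI}(\nu|\hat\pi_y)+Cd/m .
$$

*Proof.* Cut $\Lambda$ into blocks of side at most $m$, separated by corridors of width $r$. The union $\Gamma$ of the corridors satisfies $|\Gamma|\le2rd/m$. By the chain rule, it suffices to bound the conditional relative entropy given $x_\Gamma$ and the relative entropy of the marginals on $\Gamma$.

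*The blocks.* Given $x_\Gamma$, the blocks are independent under $\hat\pi_y$. Each has a Gaussian law with covariance at most $\varepsilon\,\mathrm{Id}$, reweighted by $e^F$ with $\operatorname{Lip}(F)\le m/\varepsilon$. Following an argument of Miclo (see [24]), we approximate $F$ by

$$
F_1(x)=\inf_z\{F(z)+\|x-z\|^2/(4\varepsilon)\}.
$$

Then $0\le F-F_1\le m^2/\varepsilon$, and $F_1-\|\cdot\|^2/(4\varepsilon)$ is concave. The Gaussian reweighted by $e^{F_1}$ is thus $(2\varepsilon)^{-1}$-strongly log-concave. By (F3), the conditional relative entropy is at most $\varepsilon e^{m^2/\varepsilon}\mathrm{FI}(\nu|\hat\pi_y)$.

*The corridors.* Under $\gamma_y$, write $x-c=N(x_\Gamma-c_\Gamma)+z$, where $z$ is independent of $x_\Gamma$ and

$$
Nu=(u,\,-H_{\Gamma^c\Gamma^c}^{-1}H_{\Gamma^c\Gamma}u).
$$

Clearly $\|N\|\le1+\varepsilon L_0$. Expand $H_{\Gamma^c\Gamma^c}^{-1}=L_0^{-1}\sum_{l\ge0}(\mathrm{Id}-H_{\Gamma^c\Gamma^c}/L_0)^l$. The $l$-th term contributes to each column of $N$ a vector of norm at most $(1-1/(\varepsilon L_0))^l$, supported in a square of side $2(l+1)r+1$. The columns of $N$ therefore have $\ell^1$ norm at most $C$. Since $G\in[0,1]^\Lambda$, it follows that $\|N^\top G\|^2\le C|\Gamma|$.

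Differentiating under the integral over $z$ gives

$$
\nabla\log\frac{\mathrm d\nu_\Gamma}{\mathrm d\gamma_{y,\Gamma}}=N^\top\,\mathbb E_\nu\Big[\nabla\log\frac{\mathrm d\nu}{\mathrm d\hat\pi_y}+\frac G\varepsilon\ \Big|\ x_\Gamma\Big].
$$

Hence $\mathrm{FI}(\nu_\Gamma|\gamma_{y,\Gamma})\le C\,\mathrm{FI}(\nu|\hat\pi_y)+C|\Gamma|$. Taking $\nu=\hat\pi_y$ shows that $F_2=\log(\mathrm d\hat\pi_{y,\Gamma}/\mathrm d\gamma_{y,\Gamma})$ satisfies $\operatorname{Lip}(F_2)^2\le C|\Gamma|$.

Since $\gamma_{y,\Gamma}(e^{F_2})=1$, applying (F3) to $F_2$ and $-F_2$ gives $\log\gamma_{y,\Gamma}(e^{-F_2})\le C|\Gamma|$. By (F1) and (F3),

$$
\begin{aligned}
\mathrm{KL}(\nu_\Gamma|\hat\pi_{y,\Gamma})&=\mathrm{KL}(\nu_\Gamma|\gamma_{y,\Gamma})-\nu_\Gamma(F_2)\\
&\le2\,\mathrm{KL}(\nu_\Gamma|\gamma_{y,\Gamma})+C|\Gamma|\le C\,\mathrm{FI}(\nu|\hat\pi_y)+C|\Gamma|.\qquad∎
\end{aligned}
$$

## C Proofs of Section 2

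### C.1 Proof of Theorem 2.1

The function $\mathsf M$ is nonincreasing and is an infimum of continuous finite-window risks. It is therefore left-continuous. Fix $t>0$. We prove that $\mathsf M(t+)=\mathsf M(t)$.

In this proof, vectors are indexed by $O\cap\mathcal I_n$. Let $\mathbb P_s$ be the law of $(X,Y^s_{[n]})$, and put

$$
m_s=\mathbb E_s[S\mid Y_{[n]}],\qquad \mathsf M_n(s)=|\mathcal I_n|^{-1}\,\mathbb E_s\|S-m_s\|^2\ge\mathsf M(s).
$$

*Step 1: the surface term.* Take the data at level $t+1$, and let $Y_{\rm out}$ be the measurements outside $\mathcal I_n$. By (F2),

$$
I(X;Y_{[n]})=\frac{|\mathcal I_n|}2\int_0^{t+1}\mathsf M_n(s)\,\mathrm ds,\qquad
I(X;Y_{[n]}\mid Y_{\rm out})\le\frac{|\mathcal I_n|}2\int_0^{t+1}\mathsf M(s)\,\mathrm ds .
$$

The inequality holds because outside data at any level $s\le t+1$ can be simulated from $Y_{\rm out}$.

The difference of the two informations is $I(Y_{[n]};Y_{\rm out})$. All but $O(n)$ coordinates of $Y_{\rm out}$ depend only on $X_{\Lambda^c}$, and each remaining one carries bounded information about $X$. By H4 and data processing, $I(Y_{[n]};Y_{\rm out})\le Cn$. Thus

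$$
\int_0^{t+1}(\mathsf M_n-\mathsf M)(s)\,\mathrm ds\le C_0/n.\tag{C.1}
$$

*Step 2: the posterior covariance.* Let $\psi_i=\mathbb E_t[S_i\mid Y_{i+[-R,R]^2}]$ when this window lies in $\mathcal I_n$, and $\psi_i=0$ otherwise. Put $e_i=m_{t,i}-\psi_i$. For sites of the first kind, martingale convergence gives $\mathbb E_te_i^2\le\eta_R^2$, where $\eta_R\to0$ does not depend on $n$.

Let $\Sigma=\operatorname{Cov}_t(S\mid Y_{[n]})$, and let $\partial_j$ denote the derivative in $y_j$. For $|i-j|_\infty>R$ we have $\Sigma_{ij}=t^{-1}\partial_jm_{t,i}=t^{-1}\partial_je_i$. Gaussian integration by parts, given $X$ and $O$, yields

$$
\mathbb E_t\Sigma_{ij}^2=\mathbb E_t\big[e_i\{(Y_j-S_j)\Sigma_{ij}-t^{-1}\partial_j\Sigma_{ij}\}\big]\le C\eta_R
$$

for $i$ of the first kind. The bound holds because $t^{-1}\partial_j\Sigma_{ij}$ is a third central posterior moment and all moments of $S_i$ are bounded. Only $o(d^2)$ pairs $(i,j)$ are not covered. Letting $n\to\infty$ and then $R\to\infty$ gives $\mathbb E_t\|\Sigma\|_{\rm HS}^2=o(d^2)$. In particular,

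$$
\mathbb E_t\|\Sigma\|_{\rm op}=o(d).
$$

*Step 3: the fluctuation term.* Fix $\theta>0$ and let $s=t+\theta/n$. The likelihood ratio $\lambda=\mathrm d\mathbb P_s/\mathrm d\mathbb P_t$ satisfies

$$
\mathbb E_t\lambda^2\le\Big(1+\frac{(s-t)^2}{t(2s-t)}\Big)^{d/2}\le e^{\theta^2/(2t^2)}.
$$

This is where $d=n^2$ is used. By Bayes' formula,

$$
(m_s-m_t)\,\mathbb E_t[\lambda\mid Y_{[n]}]=\mathbb E_t[\lambda(S-m_t)\mid Y_{[n]}].
$$

The norm of the right side is at most $\|\Sigma\|_{\rm op}^{1/2}\,\mathbb E_t[\lambda^2|Y_{[n]}]^{1/2}$. Step 2 then gives $\mathbb E_s\|m_s-m_t\|=o(\sqrt d)$.

By Cauchy–Schwarz, $\mathbb E_s\|m_t-\psi\|\le C_\theta(\eta_R+o(1))\sqrt d$ and $\mathbb E_s\|m_s-\psi\|^4\le C_\theta d^2$. Interpolating between the first and fourth moments,

$$
\mathbb E_s\|m_s-\psi\|^2\le C_\theta\big(\eta_R^{2/3}+o(1)\big)\,d .
$$

Now $|\mathcal I_n|\mathsf M_n(s)=\mathbb E_s\|S-\psi\|^2-\mathbb E_s\|m_s-\psi\|^2$. For fixed $R$, the per-site risk of the local estimator $\psi$ at level $s$ converges to its risk at level $t$, which is at least $\mathsf M(t)$. Letting $n\to\infty$ and then $R\to\infty$, we obtain

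$$
\liminf_n\mathsf M_n(t+\theta/n)\ge\mathsf M(t).
$$

*Conclusion.* Restrict the integral in (C.1) to $(t,t+\theta/n)$ and use monotonicity. This gives $\theta\{\mathsf M_n(t+\theta/n)-\mathsf M(t+)\}\le C_0$ for large $n$. Hence $\theta\{\mathsf M(t)-\mathsf M(t+)\}\le C_0$ for every $\theta$, and the jump is zero. ∎

### C.2 Proof of Proposition 2.2

Let $\mathcal V_\tau=\sigma(V^u:u\le\tau)$. Conditioning on $\mathcal V_\tau$ or on $V^\tau$ gives the same posterior, since the Brownian bridges are independent of everything else. Let $\mathsf M(s,\tau)$ be defined like $\mathsf M(s)$, with $\mathcal V_\tau$ added to the conditioning.

*Step 1: posterior means are stable.* Let $t=\sigma^{-2}<t'$. In a box,

$$
I(X;Y^{t'})-I(X;Y^{t'}|V^\tau)=I(Y^{t'};V^\tau)\le I(X;V^\tau)\le\tau d/2 .
$$

By (F2), (F4) and dominated convergence, $\int_0^{t'}\{\mathsf M(s)-\mathsf M(s,\tau)\}\mathrm ds\le\tau$. The integrand is nonnegative and both functions are nonincreasing. Therefore

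$$
\mathsf M(t,\tau)\ge\mathsf M(t')-\tau/(t'-t).
$$

Let $\tau\downarrow0$, then $t'\downarrow t$, and use H3. We get $\mathsf M(t,\tau)\to\mathsf M(t)$, that is,

$$
\mathbf 1_{\{i\in O\}}\big(\mathbb E[S_i\mid Y,\mathcal V_\tau]-\mathbb E[S_i\mid Y]\big)\to0\quad\text{in }L^2.\tag{C.2}
$$

*Step 2: means determine laws.* Fix a finite set $W$. Let $\varrho$ and $\varrho_\tau$ be the laws of $S_W$ given $Y_{W^c}$ and given $\mathcal F_\tau=\sigma(Y_{W^c})\vee\mathcal V_\tau$. By reverse martingale convergence, $\varrho_\tau$ converges weakly, almost surely, to the law $\varrho_+$ of $S_W$ given $\mathcal F_+=\bigcap_\tau\mathcal F_\tau$. Bayes' formula reads

$$
\mathcal L(S_W\mid Y,\mathcal V_\tau)(\mathrm du)\propto\exp\Big(-\sum_{i\in W\cap O}\frac{(Y_i-u_i)^2}{2\sigma^2}\Big)\varrho_\tau(\mathrm du).\tag{C.3}
$$

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. On the event $\{W\subset O\}$, relations (C.2) and (C.3) and Tweedie's identity give

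$$
\nabla\log(\varrho_+*\phi_\sigma)(Y_W)=\nabla\log(\varrho*\phi_\sigma)(Y_W)\quad\text{a.s.}
$$

Given $\mathcal F_+$, this event has probability $p^{|W|}$, and on it $Y_W$ has an everywhere positive density. The two logarithmic gradients therefore agree everywhere. So the two probability densities coincide, and $\varrho_+=\varrho$ by Fourier transform.

By (C.3), $\mathbb E[F|Y,\mathcal V_\tau]\to\mathbb E[F|Y]$ in $L^2$ for every bounded continuous function $F$ of $S_W$. As $W$ varies, such functions are dense in $L^2(\sigma(S))$. This space contains $\varphi(X)$ by Lemma B.2, and the claim follows. ∎

## D Proofs of Section 3

### D.1 Proof of Proposition 3.1

The drift in (2.3) is $b(x)=-H(x-c)+D(x)/\varepsilon$. Assume $\delta\le\min(1,1/(2L_0))$.

*Moments.* We have $\|x+\delta b(x)-c\|\le(1-\delta/\varepsilon)\|x-c\|+(\delta/\varepsilon)\sqrt d$. By convexity of the square,

$$
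\mathbb E\|U_{k+1}-c\|^2\le(1-\delta/\varepsilon)\,\mathbb E\|U_k-c\|^2+(\delta/\varepsilon)(1+2\varepsilon)d .
$$

Since $\|c\|\le\varepsilon\|y\|/\sigma^2$, the moment bound follows.

*Initial entropy.* Let $k_1=\lceil1/\delta\rceil$, and compare the chain with the Gaussian chain obtained by setting $D=0$. By the chain rule, the relative entropy between their first $k_1$ steps is at most $k_1\delta d/(4\varepsilon^2)\le Cd$.

At step $k_1$ the Gaussian chain has covariance $2\delta\sum_{j<k_1}(\mathrm{Id}-\delta H)^{2j}\succeq2e^{-8L_0}\mathrm{Id}$, so its density is at most $e^{Cd}$. The density $\nu$ of $U_{k_1}$ thus satisfies $\int\nu\log\nu\le Cd$.

Also $|\Psi(u)-\Psi(c)|\le d+\|u-c\|^2/4$, so $-\log\hat\pi_y(u)\le C(d+\|u-c\|^2)$. Therefore $\mathrm{KL}(\mathcal L(U_{k_1})|\hat\pi_y)\le C\mathcal Q$.

*Dissipation.* For $t\in[k\delta,(k+1)\delta]$, interpolate by

$$
U(t)=U_k+(t-k\delta)b(U_k)+\sqrt2(\mathbf B_t-\mathbf B_{k\delta}).
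$$

Let $\nu_t$ be its law and $h(t)=\mathrm{KL}(\nu_t|\hat\pi_y)$. As in [25], the Fokker–Planck equation and Young's inequality give

$$
\begin{aligned}
h'(t)&=-\mathrm{FI}(\nu_t|\hat\pi_y)+\mathbb E\Big\langle b(U_k)-\nabla\log\hat\pi_y(U(t)),\ \nabla\log\frac{\nu_t}{\hat\pi_y}(U(t))\Big\rangle\\
&\le-\tfrac12\mathrm{FI}(\nu_t|\hat\pi_y)+\tfrac12\mathbb E\|b(U_k)-\nabla\log\hat\pi_y(U(t))\|^2 .
\end{aligned}
$$

The vector in the last norm equals $b(U_k)-b(U(t))+(D-G)(U(t))/\varepsilon$. The drift is Lipschitz and $\mathbb E\|U(t)-U_k\|^2\le C\delta\mathcal Q$. With (3.1), the last term is at most $C(\delta+\eta)\mathcal Q$. Lemma B.3 now gives

$$
h'\le-(h-Cd/m)/c_m+C(\delta+\eta)\mathcal Q,\qquad c_m=2Ce^{m^2/\varepsilon}.
$$

Apply Grönwall's lemma from time $k_1\delta\le2$, and use $e^{-u}\le1/u$. ∎

### D.2 Proof of Proposition 3.2

Let $q$ be the density of $X_{\Lambda_r}$ with respect to $\gamma$, and put

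$$
\Psi(x)=\frac\varepsilon{r^2}\sum_{B\subset\Lambda}\log q(R_Bx).
$$

Tweedie's identity reads $\varepsilon\nabla\log q=f^\star$. So $(1-\beta)\nabla\Psi$ is the denoiser (2.2) built from $f^\star$. The Jacobian of $f^\star$ is a posterior covariance divided by $\varepsilon$, hence $f^\star$ is $(r^2/\varepsilon)$-Lipschitz.

The squares split into $r^2$ families of disjoint squares. For each family, $\prod_Bq(R_Bx)$ has $\gamma$-integral one. Since $e^{\Psi/\varepsilon}$ is the geometric mean of these products, $\gamma(e^{\Psi/\varepsilon})\le1$. Thus $\Psi$ is an energy of range $r$.

The bound on $\kappa$ follows from $\mathbb E\Psi(X_\Lambda)/\varepsilon=(n-r+1)^2r^{-2}K(X_{\Lambda_r})$, together with $K(X_\Lambda)\le d\,\mathsf k(X)$ and $r^{-2}K(X_{\Lambda_r})\le1/(2\varepsilon)$.

The same splitting writes $D$ as $(1-\beta)$ times an average of $L$-Lipschitz maps. It also reduces (3.1) to

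$$
\|f(u)-f^\star(u)\|^2\le\eta(r^2+\|u\|^2)\quad\text{for all }u .
$$

The left side is at most $r^2$, so this holds when $\|u\|^2\ge r^2/\eta$. Suppose it fails at a point with $\|u\|^2<r^2/\eta$. Then $\|f-f^\star\|\ge r\sqrt\eta/2$ on a surrounding ball whose radius depends only on $\eta,L,\varepsilon,r$. The Lebesgue density of $X_{\Lambda_r}$ is bounded below on that ball, uniformly in $\mu$. This forces $\operatorname{exc}(f)$ above a positive constant depending only on $\eta,L,\varepsilon,r$. This last argument is that of [1, Section 3.2], applied in dimension $r^2$ in place of $d$. ∎

### D.3 Proof of Proposition 3.3

Suppose the claim fails. Then there is a sequence of instances with $\beta\to0$ and $n\to\infty$ which satisfy (3.2) and have error greater than $\zeta$. We omit the sequence index and write $Y$ for $Y_{[n]}$ in finite boxes.

We use three facts about the true pair $(X_\Lambda,Y)$ along the sequence: it converges locally to the model (2.1), and

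$$
\limsup d^{-1}K(X_\Lambda)\le\mathsf k(X),\qquad \limsup d^{-1}K(X_\Lambda|Y)\le\mathsf k(X|Y).\tag{D.1}
$$

*Step 1: splitting the free energy.* Let $\mathsf p$ be the density of $Y$, and define

$$
\Delta=\mathbb E\,\mathrm{KL}(\mathcal L(Y|U)\,|\,\ell(\cdot|U))=I(U;Y)+\mathbb E\log\mathsf p(Y)-\mathbb E\log\ell(Y|U).\tag{D.2}
$$

Expanding the definition of $\hat\pi_Y$ gives

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\mathcal L(U|\mathcal G)|\hat\pi_Y)={}&\beta K(U)+(1-\beta)\Big\{K(U)-\frac{\mathbb E\Psi(U)}\varepsilon\Big\}\\
&+\Delta+I(U;\mathcal G|Y)+c_*,
\end{aligned}
$$

where $c_*$ does not depend on $(U,\mathcal G)$. All terms are finite, because (3.2) implies $\mathbb E\|U\|^2<\infty$. The term in braces is nonnegative by (F1).

For the pair $(X_\Lambda,\sigma(Y))$, the terms $\Delta$ and $I(U;\mathcal G|Y)$ vanish and the left side is nonnegative. Hence $-c_*\le\beta K(X_\Lambda)+\kappa(\Psi)d$. Combining this with (3.2),

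$$
\beta K(U)+\Delta+I(U;\mathcal G|Y)\le\beta K(X_\Lambda)+\beta^2d .
$$

Since $K(X_\Lambda)\le d/(2\varepsilon)$, we deduce

$$
K(U)\le K(X_\Lambda)+\beta d,\qquad \Delta+I(U;\mathcal G|Y)=o(d).\tag{D.3}
$$

Let $z=(Y-AU)/\sigma$ be the residual on the observed sites. Subtracting (D.2) for $X_\Lambda$ from (D.2) for $U$,

$$
I(U;Y)-I(X_\Lambda;Y)=\Delta+\tfrac12\mathbb E\sum_i(1-z_i^2).
$$

A standard Gaussian variable $w$ satisfies $\log\mathbb Ee^{\lambda(1-w^2)}\le\lambda^2$ for $\lambda>0$. By (F1), $\lambda\,\mathbb E\sum_i(1-z_i^2)\le\Delta+\lambda^2d$. Optimising over $\lambda$ gives $I(U;Y)\le I(X_\Lambda;Y)+\Delta+\sqrt{d\Delta}$. With (D.1) and (D.3), this yields

$$
\limsup d^{-1}K(U|\mathcal G)\le\mathsf k(X|Y).\tag{D.4}
$$

*Step 2: the local limit.* By (D.3) and (F1), $\mathbb E\|U\|^2\le Cd$. Along a subsequence, $(U,Y)$ therefore converges locally to a stationary pair $(U^\infty,Y^\infty)$ with $U^\infty$ square-integrable. The field $Y^\infty$ has the true law of the data.

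For any square $W$, superadditivity gives

$$
\sum_i\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_{W+i}|U)\,\big|\,\ell_{W+i}(\cdot|U)\big)\le|W|\,\Delta=o(d),
$$

where $\ell_{W+i}$ is the likelihood of the measurements in $W+i$. By Pinsker's inequality, $Y^\infty$ is obtained from $U^\infty$ by the blur, independent noise and an independent mask, as in (2.1).

Condition on a window being fully observed and compare characteristic functions. This gives $\mathcal L(a*U^\infty)=\mathcal L(S)$. Lemma B.1, (D.1) and (D.3) give $\mathsf k(U^\infty)\le\mathsf k(X)$. By Lemma B.2, $(U^\infty,Y^\infty)$ has the law of $(X,Y)$.

*Step 3: the sampler has the full posterior variance.* Let $V_i=\tau\varphi_i(U)+\mathbf B_i(\tau)$, with fresh Brownian motions. Then $(U,Y,V)$ converges locally to $(X,Y,V^\tau)$. By (F2),

$$
\frac\tau2\sum_i\mathbb E\operatorname{Var}(\varphi_i(U)|\mathcal G)\ge I(U;V|\mathcal G)=K(U|\mathcal G,V)-K(U|\mathcal G)\ge K(U|Y,V)-K(U|\mathcal G).
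$$

Let $V^\tau_{[m]}$ be the extra measurements that depend only on $X_{\Lambda_m}$. By Lemma B.1, (F2) and (F4),

$$
\begin{aligned}
\liminf d^{-1}K(U|Y,V)&\ge m^{-2}\big\{K(X_{\Lambda_m}|Y_{[m]})+I(X_{\Lambda_m};V^\tau_{[m]}|Y_{[m]})\big\}\\
&\ge\mathsf k(X|Y)+\tfrac\tau2\mathsf M_\varphi(\tau)-o_m(1).
\end{aligned}
$$

Let $m\to\infty$ and subtract (D.4). Then divide by $\tau/2$, let $\tau\downarrow0$, and apply Proposition 2.2. We obtain

$$
\liminf\frac1d\sum_i\mathbb E\operatorname{Var}(\varphi_i(U)|\mathcal G)\ge\mathsf M_\varphi(0).\tag{D.5}
$$

*Step 4: no room is left for bias.* Fix $\eta>0$. In the infinite model, choose an observable $\psi$ of the data with $\mathbb E|\varphi(X)-\psi(Y)|^2\le\mathsf M_\varphi(0)+\eta$. Since $\psi_i(Y)$ is $\mathcal G$-measurable,

$$
\mathbb E|\varphi_i(U)-\psi_i(Y)|^2=\mathbb E\operatorname{Var}(\varphi_i(U)|\mathcal G)+\mathbb E\big|\mathbb E[\varphi_i(U)|\mathcal G]-\psi_i(Y)\big|^2 .
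$$

By Step 2, the average over $i$ of the left side converges to $\mathbb E|\varphi(X)-\psi(Y)|^2$. With (D.5),

$$
\limsup\frac1d\sum_i\mathbb E\big|\mathbb E[\varphi_i(U)|\mathcal G]-\psi_i(Y)\big|^2\le\eta .
$$

Steps 3 and 4 used only local convergence and (D.4). They therefore also apply to $(X_\Lambda,\sigma(Y))$, and give the same bound for $\pi_Y(\varphi_i)$. The error in the proposition thus has upper limit at most $4\eta$. This is a contradiction for $\eta<\zeta/4$.

*Uniformity.* Suppose $\hat a$ has no zero, and let the prior vary along the sequence subject to H1 and H4($\mathtt c$). This class is weakly compact, because mutual information is lower semicontinuous. We may therefore assume that the priors converge to some $\mu$ in the class. This limit satisfies H2, and it satisfies H3 by Theorem 2.1. It remains to check (D.1), with the right sides evaluated at $\mu$.

The chain rule over disjoint $m\times m$ squares and H4 give, for every prior in the class,

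$$
d^{-1}K(X_\Lambda)\le\mathsf k(X)\le m^{-2}K(X_{\Lambda_m})+\mathtt c/m.\tag{D.6}
$$

The measurements are independent given $X$, so their information is subadditive:

$$
d^{-1}I(X_\Lambda;Y_{[n]})\le m^{-2}I(X_{\Lambda_m};Y_{[m]})+C(1/m+m/n).
$$

For fixed $m$, both $K(X_{\Lambda_m})$ and $I(X_{\Lambda_m};Y_{[m]})$ are weakly continuous in the prior. Indeed, they are given by entropies and second moments of Gaussian mixtures whose mixing laws lie in a fixed compact set. Take the limit along the sequence and then let $m\to\infty$. This proves (D.1). ∎

### D.4 Proof of Theorem 3.4

Fix $\zeta'>0$. Take $\beta$ from Proposition 3.3, small enough for accuracy $\zeta'$ and all $\varphi\in\Phi$. By Proposition 3.2, choose $r$ and then $n_0\ge1/\beta$ so that $\kappa(\Psi)\le\beta^2/2$ for $n\ge n_0$.

We have $\mathbb E\|Y_{[n]}\|^2\le(1+\varepsilon+\sigma^2)d$. By Proposition 3.1, $\sup_j\mathbb E\|U_j\|^2\le Cd$. Apply that proposition conditionally on $\mathcal G_j=\sigma(Y_{[n]},U_j)$. Choose $m$ large, then $\eta$ small, then $\rho'$ small, using Proposition 3.2 to ensure (3.1). Whenever $\operatorname{exc}(f)\le\rho'$, $\delta\le\rho'$ and $l\ge l_*=\lceil1/(\rho'\delta)\rceil$, we get

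$$
\mathbb E\,\mathrm{KL}(\mathcal L(U_{j+l}|\mathcal G_j)\,|\,\hat\pi_Y)\le\beta^2d/2\qquad\text{for all }j\ge0 .
$$

Let $e_j=(\varphi_i(U_j)-\pi_Y(\varphi_i))_i$. Proposition 3.3 gives $\mathbb E\|\mathbb E[e_{j+l}|\mathcal G_j]\|^2\le\zeta'd$. The case $j=0$ is (3.3), with $\zeta'$ in place of $\zeta$.

Since $\|e_j\|\le2\sqrt d$, we also have $\mathbb E\langle e_j,e_{j+l}\rangle\le2\sqrt{\zeta'}\,d$ for $l\ge l_*$. The left side of (3.4) is therefore at most $2\sqrt{\zeta'}+8l_*/k$. Choose $\zeta'$ small in terms of $\zeta$, and then $\rho$ small in terms of $\rho'$ and $\zeta$.

Under H4($\mathtt c$), inequality (D.6) makes $r$ and $n_0$ uniform. When $\hat a$ has no zero, $\beta$ is uniform by Proposition 3.3. The remaining choices do not involve the prior. ∎

### D.5 Proof of Corollary 3.5

The 1-Lipschitz functions on $[0,1]$ that vanish at $0$ form a compact set for the uniform norm. By Kantorovich duality, it suffices to treat finitely many observables $\varphi$, each a Lipschitz function of one clipped pixel.

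Fix $\eta>0$. Choose an observable $\psi$ with $\|\mathbb E[\varphi(X^\circ)|Y^\circ]-\psi(Y^\circ)\|_{L^2}\le\eta$. For $\varepsilon$ and $\sigma-\sigma_0$ small,

$$
\|\psi(Y)-\psi(Y^\circ)\|_{L^2}\le\eta,\qquad\|\varphi(X)-\varphi(X^\circ)\|_{L^2}\le\eta .
$$

The dither is independent of $(X^\circ,Y^\circ)$, so $\mathbb E[\varphi(X^\circ)|Y^\circ,Y]=\mathbb E[\varphi(X^\circ)|Y^\circ]$. Take $i$ away from the border and project onto the two finite data sets. Then $\mathbb E[\varphi_i(X^\circ)|Y^\circ_{[n]}]$ is within $\eta$ of $\psi_i(Y^\circ)$ in $L^2$, and $\pi_Y(\varphi_i)$ is within $3\eta$ of $\psi_i(Y)$. The two posterior expectations thus differ by at most $5\eta$, uniformly in $n$.

Fix such an $\varepsilon$. Choose such a $\sigma$ outside the countable set where H3 fails, and apply (3.4). This proves the Wasserstein bound.

Given $Y^\circ_{[n]}$, the chain is independent of $X^\circ$. The excess MSE at a pixel is therefore the expected squared difference of the two means. This is at most $\mathbb E\mathbf W_1$, since $\mathbf W_1\le1$, which gives (a). For (b), test both laws against $u\mapsto(1-\operatorname{dist}(u,J)/\sqrt\zeta)_+$, where $J$ is the interval. ∎

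## E Proof of Proposition 4.1

Put $g(u)=\log\{(1+e^{(2u-1)/(2\varepsilon)})/2\}$, $\phi=\varepsilon g'$ and $\varsigma(u)=1/(1+e^{-u})$. Note that $0<\phi<1$. Bayes' formula gives

$$
D_i^{(r)}(x)=\varsigma\Big(\sum_{j\in N_i}g(x_j)\Big)\phi(x_i).
$$

We have $g\ge-\log2$ everywhere, and $g\ge1/(4\varepsilon)-\log2$ on $[3/4,\infty)$. We condition on the image, the data and $x^0$, and follow only the hidden pixels. Their drift contains no likelihood term.

*A one-pixel diffusion.* For $\omega\in(0,1)$, consider

$$
\mathrm dv=\varepsilon^{-1}(\omega\phi(v)-v)\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B.\tag{E.1}
$$

Its invariant density is proportional to $e^{\omega g(u)-u^2/(2\varepsilon)}$. As $\omega\uparrow1$, this tends to $\frac12\mathcal N(0,\varepsilon)+\frac12\mathcal N(1,\varepsilon)$.

Fix $\omega<1$ and $h>0$ such that the stationary process stays above $3/4$ on $[0,h]$ with probability at least $0.4$. By ergodicity, fix a multiple $T$ of $h$ with the following property: started from $\mathcal N(0,\varepsilon)$, the process stays above $3/4$ on $[t,t+h]$ with probability at least $1/3$, for every $t\ge T$. Set $\beta_1=(1-\omega)/2$.

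*Proof of (a).* Tile the image by blocks of side $b=\lfloor r/2\rfloor$. Call a block *good* if at least $b^2/4$ of its pixels are hidden. This has probability tending to one as $r\to\infty$. Call a good block *lit* if at least a quarter of its hidden pixels exceed $3/4$.

If $i$ lies in a lit block or in an adjacent block, then $N_i$ contains the lit block. For $b\ge3$ we have $|N_i|\le25b^2$, and so

$$
\sum_{j\in N_i}g(U_j)\ge\frac{b^2}{64\varepsilon}-25b^2\log2\ge b^2.\tag{E.2}
$$

For large $r$, $(1-\beta)\varsigma(b^2)\ge\omega$. The drift of such a hidden pixel then dominates that of (E.1).

Let $z_i$ solve $\mathrm dz_i=-z_i\,\mathrm dt/\varepsilon+\sqrt2\,\mathrm d\mathbf B_i$ with $z_i(0)=\sqrt\varepsilon\,\xi_i'$. These are independent stationary processes, and $U_i\ge z_i$ at hidden pixels. Let $v_i^j$ solve (E.1) with the noise $\mathbf B_i$, started from $z_i(jT)$ at time $jT$.

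Call $[jT,(j+1)T]$ epoch $j$. For $j\ge1$, a good block:

- is *charged* in epoch $j$ if $U_i(jT)\ge v_i^{j-1}(jT)$ at all its hidden pixels;
- *succeeds* in epoch $j$ if, at every time of that epoch, at least a quarter of its hidden pixels have $v_i^{j-1}>3/4$.

Successes of distinct blocks are independent. By Hoeffding's inequality, a block fails in a given epoch with probability at most $q=(T/h)e^{-b^2/288}$. One-dimensional comparison gives two rules.

1. If a block is lit throughout epoch $j$, then it and its good neighbours are charged in epoch $j+1$.
2. A block that is charged and succeeds in an epoch is lit throughout that epoch.

For rule 2, the comparison $U_i\ge v_i^{j-1}$ persists as long as the block is lit. By success, it implies that the block is lit. Since being lit is an open condition, there is no first time at which this fails.

Fix a target block away from the border. Place it in an $N\times N$ array of blocks, and add a seed block outside the array, adjacent to the first row. Here $N$ is a constant chosen below. With probability $1-o(1)$ as $r\to\infty$, all these blocks are good.

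Group the epochs $j\ge1$ into *periods* of $3N$ epochs. A row or column is *clear* in a period if all its blocks succeed in all epochs of that period. A period is *regular* if it has a clear row and a clear column. A given row or column fails to be clear with probability at most $3N^2q$. By independence, a period is irregular with probability at most $2(3N^2q)^N$.

In a regular period, the union of the clear rows and columns is connected and has diameter less than $3N$. If one of its blocks is charged at the start, rules 1 and 2 make all of them charged at the start of the next period. The unions belonging to two regular periods intersect, since a row meets a column. Charge therefore persists through any run of regular periods.

It remains to create charge. Let $E_l$ be the event that the first row is clear in period $l$, and that $z_i>3/4$ at all hidden pixels of the seed throughout the preceding epoch. On $E_l$, a block of the first row is charged at the start of period $l$. For large $r$,

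$$
\mathbb P(E_l)\ge p_0:=\tfrac12c_0^{\,b^2},\qquad c_0=\mathbb P\Big(\inf_{[0,T]}z_i>3/4\Big)>0 .
$$

The event $E_l$ depends only on the path of $z$ during period $l$ and the preceding epoch. The spectral gap of the Ornstein–Uhlenbeck process bounds by $e^{-s/\varepsilon}$ the correlation of path functionals separated by a time $s$. By Chebyshev's inequality, the probability that no $E_l$ occurs in $M$ consecutive periods is at most $C/(Mp_0)$.

Take $M=\lceil b/p_0\rceil$ and $N>288\log(1/c_0)$. Then both $C/(Mp_0)$ and $2M(3N^2q)^N$ tend to zero as $r\to\infty$. Let $t$ lie in a period $l\ge M+2$. With probability $1-o(1)$, uniformly in $t$ and $n$:

- the $M$ periods before $l$ are regular;
- $E_{l'}$ occurs for one of them;
- the row of the target is clear in periods $l-1$ and $l$.

The target is then lit at time $t$. On average at least half of its pixels are hidden, so its expected fraction of bright pixels is at least $1/8-o(1)$. Blocks near the border are negligible for large $n$. This proves (a).

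*Proof of (b).* Treat $\Lambda$ as a single block with $b=n$. It is good with probability $1-o(1)$, and (E.2) holds while it is lit. Let $v_i$ solve (E.1) from $v_i(0)=U_i(0)\sim\mathcal N(1,\varepsilon)$.

This initial law stochastically dominates the invariant law of (E.1), because $u/\varepsilon-\omega g(u)$ is increasing. Each $v_i$ therefore stays above $3/4$ on any given interval of length $h$ with probability at least $0.4$.

By Hoeffding's inequality and the argument for rule 2, the image is lit throughout $[0,e^{d/300}]$, except on an event of probability at most $\lceil e^{d/300}/h\rceil e^{-d/288}+o(1)$. Hence $\mathcal H(t)\ge1/8-o(1)$ on that interval. ∎
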